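\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,600pt},centering]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Saturated Bradley--Terry designs with two attributes]{Universality and hardness of saturated optimal designs for the Bradley--Terry model with two attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62K05, 62R01 Secondary: 14P10, 68Q17}

\begin{abstract}
In the Bradley--Terry model with one attribute, the saturated designs that are locally $D$-optimal for some parameter are known to be the paths. We identify their regions of optimality through the convex complement components of an explicit amoeba. We then prove that this picture breaks down for the main effects model with two attributes, when the numbers of levels are unrestricted. Every finite connected simplicial complex is homotopy equivalent to a connected component of the region of a saturated design. Up to central symmetry, linear images of entire regions approximate every compact set. It is NP-hard to distinguish saturated designs that are optimal somewhere from those whose efficiency is everywhere at most $1-c$, for an absolute constant $c>0$.

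\vspace{5pt}
\noindent {\it Key words and phrases:} paired comparisons, optimal design, amoeba, universality, NP-hardness
\end{abstract}

\maketitle

\section{Introduction}

Suppose that products are described by attributes such as brand and packaging, and that respondents see two products at a time and state which one they prefer. The standard model for such data is the logistic paired comparison model of Zermelo \cite{Zer29} and of Bradley and Terry \cite{BT52}. In its main effects version, each level of each attribute adds one parameter to the utility of a product. The experimenter decides which pairs to show. Because the Fisher information depends on the unknown parameters, a design is $D$-optimal only locally \cite{Che53}, on a subset of parameter space called its \emph{region of optimality}. The study of these regions by real algebraic geometry was proposed in \cite{KOS16}.

For several attributes, most explicit results assume that all parameters vanish, see \cite{GGHS04,SB07}. For arbitrary parameters, Gra{\ss}hoff and Schwabe \cite{GS08} solved small cases, including that of three alternatives. Kahle, R\"ottger and Schwabe \cite{KRS21} treated one attribute with any number of levels. They proved that a saturated design is optimal for some parameter exactly if its comparisons form a path, and they gave inequalities for the regions. In \cite{RKS22} they related the one-attribute problem to Gaussian graphical models. The paper \cite{KRS21} asks whether its regions are related to amoebas, and it asks for a short certificate of the infeasibility on which the path theorem rests. It also raises the extension to more attributes, for which its authors expect a less pleasant geometry.

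The present paper shows that the theory changes completely at the second attribute. Our main results concern the main effects model with two attributes, arbitrarily many levels and all pairs available. The components of the regions of saturated designs take the homotopy type of every finite connected complex (Theorem~\ref{t:homotopy}). After one of two antipodal halves of a region is discarded, its linear image can approximate any compact set (Theorem~\ref{t:shadow}). Deciding whether a saturated design is ever optimal is NP-hard, and this persists with a constant gap in efficiency (Theorem~\ref{t:hard}). So unless $\mathrm{P}=\mathrm{NP}$, no efficiently testable condition can take the place of being a path.

Universality theorems of this kind go back to Mn\"ev \cite{Mne88}, and the formulation by connected components follows Kapovich and Millson \cite{KM02}. Their arithmetic gadgets are not available here, since a design is only a list of comparisons with at most four levels each, and it has to compete with every other comparison. It is also known that finding exact $D$-optimal designs is NP-hard \cite{Wel82}. Our hardness has a different source. For a fixed parameter, optimality amounts to polynomially many explicit inequalities, and the difficulty lies in finding the parameter.

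Section~\ref{s:setup} fixes notation. Section~\ref{s:convex} proves convexity for designs that are lattice bases and answers the two one-attribute questions above. Section~\ref{s:templates} converts certain inequality systems into two-attribute designs. Section~\ref{s:regions} contains the main theorems, and Section~\ref{s:discussion} discusses their scope.

\section{General Setup}\label{s:setup}

Each attribute $k$ has a set of $m_k\ge2$ levels, and these sets are disjoint. An alternative $i$ consists of one level $i_k$ of each attribute. Every level $l$ has a parameter $\beta_l$, and $i$ is preferred to $j$ with probability $\eta(f(i,j)^T\beta)$, where
\[
\eta(t)=\frac1{1+e^{-t}},\qquad f(i,j)=\sum_k (e_{i_k}-e_{j_k}).
\]
We call the non-zero vectors $f(i,j)$ \emph{comparisons}. Pairs with the same vector up to sign carry the same information and count as one design point. The comparisons generate the lattice $\cL$ of integer vectors with sum zero on each attribute. Its rank is $p=\sum_k(m_k-1)$. We take $\beta$ modulo one constant per attribute, so that the parameter space is $\RR^p$.

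A \emph{design} $\xi$ is a probability vector $(w_f)$ on the comparisons. In a fixed basis of $\cL$, its information matrix is
\[
M(\xi,\beta)=\sum_f \frac{w_f}{4\psi(f^T\beta)}\,ff^T,\qquad \psi(t)=\frac{1}{4\eta'(t)}=\cosh^2(t/2).
\]
The function $\psi$ is even and convex, with $\psi\ge1$ and $e^{|t|}/4\le\psi(t)\le e^{|t|}$. The \emph{efficiency} of $\xi$ at $\beta$ is $(\det M(\xi,\beta)/\max_{\xi'}\det M(\xi',\beta))^{1/p}$, and $\xi$ is \emph{locally $D$-optimal} if this equals one.

An optimal design with $p$ support points has linearly independent support and equal weights \cite[Lemma 5.1.3]{Sil80}. We therefore use the following terminology.

\begin{defn}
A \emph{saturated design} is a set $\xi=\{f_1,\dots,f_p\}$ of linearly independent comparisons, each with weight $1/p$. Its \emph{region of optimality} $R(\xi)$ is the set of all $\beta$ at which it is locally $D$-optimal.
\end{defn}

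The next criterion is standard, see for example \cite[Theorem 3.2]{YM13}.

\begin{lemma}\label{l:kw}
The region $R(\xi)$ consists of all $\beta$ such that every comparison $f=\sum_i c_if_i$ satisfies
\begin{equation}\label{eq:kw}
\sum_i c_i^2\,\psi(f_i^T\beta)\le\psi(f^T\beta).
\end{equation}
\end{lemma}

\begin{proof}
By the Kiefer--Wolfowitz theorem \cite{Sil80}, optimality means $f^TM(\xi,\beta)^{-1}f\le 4p\,\psi(f^T\beta)$ for all $f$. In the basis $f_1,\dots,f_p$ the information matrix is diagonal with entries $1/(4p\,\psi(f_i^T\beta))$.
\end{proof}

In particular $R(\xi)=-R(\xi)$, and the region is semi-algebraic in the coordinates $e^{\beta_l}$. We write $\chi_f(\beta)$ for the left side of \eqref{eq:kw} divided by the right side.

\section{Saturated designs with convex regions}\label{s:convex}

The following lemma is a variant of the convexity criterion for quasi-arithmetic means in \cite[Section 3.16]{HLP52}.

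\begin{lemma}\label{l:convex}
If $\sum_ic_i^2>1$, then \eqref{eq:kw} defines the disjoint union of two closed convex sets, on which $f^T\beta$ is positive and negative, respectively.
\end{lemma}

\begin{proof}
Put $d_i=f_i^T\beta$ and $U=\sum_ic_i^2-1+\sum_ic_i^2\cosh d_i>1$. The inequality reads $|f^T\beta|\ge\operatorname{arcosh}U$, so it suffices to show that $\operatorname{arcosh}U$ is convex. Along a line, this means $U'^2\le U''(U-1/U)$. The Cauchy--Schwarz inequality gives
\[
U'^2\le U''\sum_ic_i^2\Big(\cosh d_i-\frac1{\cosh d_i}\Big)
\quad\text{and}\quad
\sum_i\frac{c_i^2}{\cosh d_i}\ge\frac{(\sum_ic_i^2)^2}{\sum_ic_i^2\cosh d_i}\ge\frac1U .
\]
As $\sum_ic_i^2\cosh d_i\le U$, the claim follows.
\end{proof}

\begin{prop}\label{p:lattice}
For any number of attributes, let the saturated design $\xi$ be a basis of the lattice $\cL$. Then every connected component of $R(\xi)$ is convex. The region is non-empty if and only if some $\beta$ satisfies
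\begin{equation}\label{eq:greedy}
|f^T\beta|>|f_i^T\beta|\qquad\text{for all comparisons $f=\textstyle\sum_jc_jf_j\notin\pm\xi$ and all $i$ with $c_i\ne0$.}
\end{equation}
\end{prop}

\begin{proof}
For $f\notin\pm\xi$ the $c_i$ are integers with $\sum_i c_i^2>1$. Lemma~\ref{l:convex} gives the first claim, and \eqref{eq:kw} implies \eqref{eq:greedy}. Conversely, if $\beta$ satisfies \eqref{eq:greedy}, then its large multiples satisfy \eqref{eq:kw}.
\end{proof}

For one attribute with $m$ levels, the saturated designs are the spanning trees on $\{1,\dots,m\}$, and all of them are lattice bases. If $i$ and $j$ are neighbours of $v$, then \eqref{eq:greedy} for the pair $(i,j)$ puts $\beta_v$ strictly between $\beta_i$ and $\beta_j$. This is impossible for three neighbours. Hence an optimal tree is a path along which $\beta$ is monotone. This recovers the path theorem of \cite{KRS21}, with a short argument in place of the computer calculation for the claw.

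The \emph{amoeba} of a polynomial is the image of its zeros in $(\mathbb{C}^*)^m$ under $z\mapsto(\log|z_i|)_i$. The components of its complement are convex, and there are at most as many of them as lattice points in the Newton polytope \cite{FPT00}. Let
\begin{align*}
\Phi(z_1,z_2,z_3)&=(z_1+z_2)(z_1+z_3)(z_2+z_3)-4z_1z_2z_3,\\
h(a,b)&=2\sinh\tfrac a2\,\sinh\tfrac b2\,\cosh\tfrac{a+b}2=\psi(a+b)-\psi(a)-\psi(b)+1 .
\end{align*}

\begin{thm}\label{t:amoeba}
Consider one attribute with $m\ge3$ levels. The complement of the amoeba of $\prod_{i<j<k}\Phi(z_i,z_j,z_k)$ has $m!$ components. They are the images under permutations of
\[
C=\{\beta_1>\dots>\beta_m:\ h(\beta_i-\beta_{i+1},\beta_{i+1}-\beta_{i+2})>1\text{ for }1\le i\le m-2\}.
\]
The region of optimality of the path $(1,2),\dots,(m-1,m)$ is $\overline C\cup-\overline C$.
\end{thm}

\begin{proof}
Let $m=3$, and write $z_1/z_2=-e^a$ and $z_2/z_3=-e^b$ with complex $a,b$. For $u=e^{-a}$ and $v=e^{-b}$ we have
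\[
\Phi/(z_1z_2z_3)=4h(a,b)-4,\qquad 4h(a,b)=e^{a+b}(1-u)(1-v)(1+uv).
\]
All Taylor coefficients of $1/((1-u)(1-v)(1+uv))$ are $0$ or $1$. Therefore $|h(a,b)|\ge h(\operatorname{Re}a,\operatorname{Re}b)$ when both real parts are positive. So the connected set $C$ avoids the amoeba, while its boundary comes from real zeros. This yields six components. The Newton polygon has seven lattice points. A seventh component would thus be convex and invariant under permutations, and it would contain a point with equal coordinates. But on the unit torus $\Phi/(z_1z_2z_3)$ is real and takes the values $\pm4$, so it has a zero there.

For general $m$, a point lies outside the amoeba exactly if the two gaps of each of its triples are positive and satisfy $h>1$. Since $h$ increases in both gaps, consecutive triples suffice. In the same way, on $\overline C$ we have $\psi(\beta_i-\beta_j)+\psi(\beta_j-\beta_k)\le\psi(\beta_i-\beta_k)$ for all $i<j<k$. By induction this gives all inequalities \eqref{eq:kw} for the path. Conversely, these force $\beta$ to be monotone and include $h\ge1$ for consecutive triples.
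\end{proof}

\section{Saturated designs and templates}\label{s:templates}

From now on there are two attributes. We first describe the inequality systems that we can turn into designs.

Take a finite set of \emph{points}, partitioned into \emph{blocks} with at least two points each. Let $Y$ be the space of real functions $y$ on the points, modulo those that are constant on each block. A linear form on $Y$ is $x=\sum_Pg_Py_P$, where the $g_P$ sum to zero on each block. We put $\|x\|=\sum_P|g_P|$.

\begin{defn}\label{d:template}
A \emph{template} is a basis $(x_r)$ of the linear forms on $Y$, together with integer \emph{multiplicities} $n_r\ge120$, such that $\|x_r\|\le1/20$ and $n_rx_r$ has integer coefficients. The \emph{variance} of a form $D=\sum_rc_rx_r$ is the function
\[
V(D)=\sum_r\frac{c_r^2}{n_r}\,\psi(x_r)
\]
on $Y$. The \emph{feasible set} $S\subseteq Y$ is defined by
\begin{equation}\label{eq:template}
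V(y_P-y_Q)\le\psi(y_P-y_Q)\qquad\text{for all $P\ne Q$ in the same block.}
\end{equation}
\end{defn}

\begin{prop}\label{p:realize}
From a template one can construct, in time polynomial in $\sum_rn_r$, a two-attribute model with $p=O(\sum_rn_r)$, a saturated design $\xi$ and a linear map $\beta\mapsto y(\beta)\in Y$ with the following properties.
\begin{enumerate}
\item[(a)] Each form $x_r$ owns $n_r$ comparisons of $\xi$, and these sets are disjoint. For $P\neq Q$ in one block there is a comparison $f$ with $\chi_f(\beta)\ge V(y_P-y_Q)/\psi(y_P-y_Q)$ at $y=y(\beta)$. Its expansion in $\xi$ uses only comparisons owned by forms that occur in $y_P-y_Q$. In particular $y(R(\xi))\subseteq S$.
\item[(b)] For each compact $S^0\subseteq S$ there is an affine map $\sigma$ with $y\circ\sigma=\mathrm{id}$ and $\sigma(S^0)\subseteq R(\xi)$.
\item[(c)] If $S^0$ is also open in $S$, then a union of connected components of $R(\xi)$ deformation retracts onto $\sigma(S^0)$.
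\end{enumerate}
\end{prop}

The difficulty is to keep control of the comparisons that we do not intend to use. The proof is split into three steps.

\subsection{One graph for each form}

Choose base points $O_0,O_1,\dots$, one in each block. For $j\ge1$ add the \emph{offset form} $(y_{O_j}-y_{O_0})/120$ with multiplicity $120$. The forms are now a basis for all differences $y_P-y_Q$.

For each point $P$ take a level $a_P$ of the first attribute and a level $b_P$ of the second. Put $e_P=e_{a_P}+e_{b_P}$ and $y_P(\beta)=e_P^T\beta$. Let $x$ be a form of multiplicity $n$, and let $q=\lfloor n/40\rfloor\ge3$. By the norm bound we can write
\[
nx=\sum_{j=0}^{q-1}(y_{P_j}-y_{Q_j}),
\]
where $P_j=Q_j$ is allowed. Let $G$ be the graph on $\ZZ/n$ with edges $(t,t+1)$ of the \emph{first kind} and edges $(t,t+3)$ of the \emph{second kind}. For $0\le j<q$ call the edges $(40j,40j+1)$ and $(40j+20,40j+23)$ \emph{open}. Let $G'$ be $G$ without its open edges.

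\begin{lemma}\label{l:cuts}
A non-constant function on $\ZZ/n$ changes its value along at least three edges of $G'$. If it does so along at most four, then it is constant outside one vertex.
\end{lemma}

\begin{proof}
Every vertex has degree at least three in $G'$. Considering level sets, it suffices to show that at least five edges of $G'$ leave any set $U$ with $2\le|U|\le n-2$.

In $G$, an even number of edges of each kind leave $U$. If only two of the first kind do, then $U$ is an arc, and at least four of the second kind do. If none of the second kind does, then $U=U+3$, and $2n/3$ of the first kind do. So at least six edges of $G$ leave $U$, and we are done if at most one of them is open.

An open edge can be bypassed by three edge-disjoint paths. After translation these are
\begin{align*}
&(0,3,4,1),\quad(0,-1,2,1),\quad(0,-3,-2,1)&&\text{for the edge }(0,1),\\
&(0,1,4,3),\quad(0,-1,2,3),\quad(0,-3,-2,1,2,5,6,3)&&\text{for the edge }(0,3).
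\end{align*}
They lie in $G'$, and paths for different open edges are disjoint. If two open edges leave $U$, then six edges of $G'$ do.
\end{proof}

We define a comparison $f_t$ for each vertex $t$. Each edge $(t,t')$ of $G'$ gives a \emph{new level} $l$, of the first or second attribute according to its kind. It contributes $e_l$ to $f_t$ and $-e_l$ to $f_{t'}$. The $j$-th open edge of the first kind contributes $e_{a_{P_j}}$ to $f_t$ and $-e_{a_{Q_j}}$ to $f_{t'}$. The open edges of the second kind do the same with $b_{P_j}$ and $b_{Q_j}$. Each $f_t$ involves four different levels, at least three of them new, and
\begin{equation}\label{eq:sum}
\sum_tf_t=\sum_j(e_{P_j}-e_{Q_j}).
\end{equation}
Doing this for all forms $x_r$, with separate new levels, gives comparisons $f_{r,t}$. Let $W$ be their real span. By \eqref{eq:sum} it contains all $e_P-e_Q$.

\begin{lemma}\label{l:short}
The $f_{r,t}$ are linearly independent. Every non-zero $w\in W\cap\cL$ with $\|w\|_1\le4$ is of the form $\pm f_{r,t}$ or $e_P-e_Q$.
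\end{lemma}

\begin{proof}
Let $w=\sum c_r(t)f_{r,t}$. The coordinate of $w$ at a new level is the change of $c_r$ along the corresponding edge. If $w=0$, then every $c_r$ is constant, hence zero by \eqref{eq:sum} and the independence of the forms.

Now let $w\in\cL$ with $0<\|w\|_1\le4$. If all $c_r$ are constant, then $w=\sum w_Pe_P$ with integers $w_P$ of sum zero, so $w=e_P-e_Q$. Otherwise Lemma~\ref{l:cuts} shows that exactly one $c_r$ is non-constant, and that $w=\kappa f_{r,t}+\sum w_Pe_P$ with an integer $\kappa\neq0$ and $\sum w_P=0$. The new levels contribute at least $3|\kappa|$ to $\|w\|_1$. In one of the two attributes $f_{r,t}$ uses only new levels, so the $w_P$ are coordinates of $w$. Unless they all vanish, they contribute at least two more. Hence $w=\pm f_{r,t}$.
\end{proof}

All vectors in Lemma~\ref{l:short} involve both attributes. Consequently,
\begin{equation}\label{eq:distinct}
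\text{distinct vectors $e_l-e_{l'}$ within one attribute are incongruent modulo $W$.}
\end{equation}
This includes the zero vector.

\subsection{Completion to a saturated design}

\begin{lemma}\label{l:quotient}
The lattice $\cL/(\cL\cap W)$ has a basis $u_1,\dots,u_s$ that consists of differences of two levels of the first attribute.
\end{lemma}

\begin{proof}
Split $f_t=f_t'+f_t''$ according to the attributes. In $G'$ the edges of the first kind form $q$ paths, and along each of them the $f'_t$ sum to a vector $e_{a_P}-e_{a_Q}$. The open edges of the second kind meet all residues modulo $3$. So the edges of the second kind in $G'$ also form $q$ paths, along which the $f''_t$ sum to vectors $e_{b_P}-e_{b_Q}$. Modulo $W$ we have $f_t''\equiv-f_t'$ and $e_{b_P}-e_{b_Q}\equiv-(e_{a_P}-e_{a_Q})$. The quotient is therefore generated by all $f'_{r,t}$ and all $e_{a_P}-e_{a_{O_0}}$.

For each form, consider the bipartite multigraph on its $2q$ paths in which $t$ is an edge joining the two paths through $t$. It is connected because $G'$ is. At each node, the sum of the incident $f_t'$ is congruent to some $e_{a_P}-e_{a_Q}$. Removing the leaves of a spanning tree one at a time, we eliminate $2q-1$ of the generators $f'_t$ over $\ZZ$.

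If there are $d$ forms, and hence $d+1$ points, then $d+\sum_r(n_r-2q_r+1)$ generators remain. The rank of the quotient is $2d+2\sum_r(n_r-q_r)-\sum_rn_r$, which is the same number.
\end{proof}

Add \emph{spare levels} $k_0,\dots,k_s$ to the second attribute. Put $g_i=e_{k_i}-e_{k_{i-1}}$ and $g_*=e_{k_0}-e_{b_{O_0}}$. For the enlarged model,
\[
(v_1,\dots,v_{2s+1})=(g_1,u_1,g_2,u_2,\dots,g_s,u_s,g_*)
\]
is a basis of $\cL/(\cL\cap W)$. Order this lattice lexicographically, with $v_{2s+1}$ most significant. We orient each comparison outside $W$ so that it is positive. Its \emph{height} is the largest $j$ such that $v_j$ occurs in it.

\begin{lemma}\label{l:minimal}
For each $j$, exactly one comparison $\hat f_j$ is minimal among those of height $j$. Its coefficient at $v_j$ is $1$.
\end{lemma}

\begin{proof}
Since $v_j$ is a comparison, every minimal comparison $f$ has coefficient $1$ at $v_j$.

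Let $j\le2s$. Then some $g_i$ occurs in $f$. This is clear for $v_j=g_i$, and for $v_j=u_i$ it holds because $u_i-g_i$ is a comparison. As $g_*$ does not occur, the part of $f$ in the second attribute is a difference of two spare levels. Any congruent comparison has the same spare coordinates, and then equals $f$ by \eqref{eq:distinct}.

The comparisons of height $2s+1$ are all $e_a-e_{a'}+e_k-e_b$ with $k$ spare, $b$ not spare and $a,a'$ arbitrary. By \eqref{eq:distinct}, the lexicographic order totally orders the levels of the first attribute, as well as the spare and the non-spare levels of the second. The minimum is attained only when $a$ and $k$ are smallest and $a'$ and $b$ are largest.
\end{proof}

Let $\xi$ consist of all $f_{r,t}$ and all $\hat f_j$. This is a saturated design with $p=O(\sum_r n_r)$. It can be computed by linear algebra over the $O(p^4)$ comparisons.

\subsection{The region of optimality}

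\begin{proof}[Proof of Proposition~\ref{p:realize}]
By \eqref{eq:sum}, $x_r(y(\beta))$ is the mean of the numbers $f_{r,t}^T\beta$. If $y_P-y_Q=\sum_rc_rx_r$, then $e_P-e_Q=\sum_{r,t}(c_r/n_r)f_{r,t}$. For this comparison the left side of \eqref{eq:kw} is
\begin{equation}\label{eq:jensen}
\sum_r\frac{c_r^2}{n_r^2}\sum_t\psi(f_{r,t}^T\beta)\ \ge\ \sum_r\frac{c_r^2}{n_r}\,\psi(x_r)
\end{equation}
by Jensen's inequality. This proves (a).

For (b), represent $y\in S^0$ so that $y_{O_j}-y_{O_0}=2^j\tau$ for $j\geq1$. Define $\beta=\sigma(y)$ by $f_{r,t}^T\beta=x_r(y)$ and $v_j^T\beta=\Theta^j$. We choose first $\tau$ and then $\Theta$ large. All estimates below are uniform on $S^0$. By Lemma~\ref{l:short}, there are three types of comparisons outside $\pm\xi$.

The first type is $e_P-e_Q$ within a block. Here \eqref{eq:jensen} is an equality, so \eqref{eq:kw} follows from \eqref{eq:template}.

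The second type is $e_P-e_Q$ with $P$ in block $j$ and $Q$ in an earlier block. The left side of \eqref{eq:kw} is at most $240\,\psi(2^j\tau/120)+O(1)$, and $y_P-y_Q\ge2^{j-1}\tau-O(1)$. So the inequality holds for large $\tau$.

The third type is a comparison $f\ne\hat f_j$ of height $j$. It is a combination of $\hat f_1,\dots,\hat f_j$ and the $f_{r,t}$. For large $\Theta$, the value $\hat f_j^T\beta$ is positive and largest in absolute value among these. By Lemma~\ref{l:minimal}, $f^T\beta-\hat f_j^T\beta\to\infty$ as $\Theta\to\infty$. So \eqref{eq:kw} holds for large $\Theta$, and (b) follows.

For (c), note that comparisons of the second and third type have $\sum c_i^2>1$. In the second case an offset form contributes $120$. In the third case the coefficient at $\hat f_j$ is a non-zero integer and $f\neq\pm\hat f_j$. With the orientations above, all these comparisons are positive on $\sigma(S^0)$. Let $R^0$ be the set of $\beta\in R(\xi)$ at which they are all positive and $y(\beta)\in S^0$. By Lemma~\ref{l:convex}, $R^0$ is open and closed in $R(\xi)$. The fibres of $R^0\to S^0$ are convex. Indeed, on a fibre the inequalities of the first type have a convex left side and a constant right side, and Lemma~\ref{l:convex} covers the others. The segments from $\beta$ to $\sigma(y(\beta))$ give the deformation retraction.
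\end{proof}

\section{Optimality regions for two attributes}\label{s:regions}

\subsection{Homotopy types}

We use the following case of the stability theorem in \cite{GJR86}. Let finitely many smooth inequalities cut out a subset of the interior of a compact set $Z\subseteq\RR^n$, and let the gradients of the active inequalities be linearly independent at every solution. Then every sufficiently small $C^1$-perturbation on $Z$ cuts out a homeomorphic subset of the interior of $Z$.

\begin{lemma}\label{l:dense}
Let $I=[3,4]^d$. The functions $\coth(\ell(z)/2)$, for non-zero linear forms $\ell$ with non-negative integer coefficients, span a dense subspace of $C^1(I)$.
\end{lemma}

\begin{proof}
We have $\coth(\ell/2)=1+2/(e^\ell-1)$, and $\coth(j\ell/2)\to1$ as $j\to\infty$. M\"obius inversion of the geometric series gives $e^{-\ell}=\sum_{j\ge1}\mu(j)/(e^{j\ell}-1)$, with convergence in $C^1(I)$. So the closed span contains all polynomials in $e^{-z_1},\dots,e^{-z_d}$.
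\end{proof}

\begin{thm}\label{t:homotopy}
For every non-empty finite simplicial complex $\Delta$ there is a saturated design $\xi$ for a Bradley--Terry model with two attributes such that a union of connected components of $R(\xi)$ is homotopy equivalent to $\Delta$. If $\Delta$ is connected, this is a single component.
\end{thm}

\begin{proof}
A smooth regular neighbourhood of $\Delta$ in some $\RR^d$ can be written as $\{F\le0\}$, in the interior of $I$, where $F$ is smooth on $I$ and $0$ is a regular value. By stability, Lemma~\ref{l:dense} and scaling, we may assume that
\[
F(z)=\sum_ja_j\coth(\ell_j(z)/2)
\]
with integers $a_j$ and integer forms $\ell_j\ge3$ on $I$. After adding one more such form with $a_j=0$, whose coefficients may be negative, we have $\sum_j\ell_j=Lz_1$ for a positive integer $L$.

Let $\nu$ be a large integer. List every pair $(a_j,\ell_j)$ exactly $\nu^2$ times, and call the result $(a_k,\ell_k)_{k=1}^H$. Put $B=\nu^2L$ and $A_k=1+a_k/\nu$. With $\psi^{-1}$ denoting the non-negative branch, define
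\[
V_k=A_k\psi(\ell_k(z))\quad(k\le H),\qquad V_{H+1}=\sum_{k\le H}V_k,\qquad\Psi_k=\psi^{-1}(V_k).
\]
Since $\psi(t)/\psi'(t)=\coth(t/2)$, Taylor expansion in $C^1(I)$ gives
\[
\Psi_k=\ell_k+\frac{a_k}\nu\coth(\ell_k/2)+O(\nu^{-2})\quad(k\le H),\qquad\Psi_{H+1}=O(\log\nu).
\]
Hence $\tilde F=(\sum_{k=1}^{H+1}\Psi_k-Bz_1)/\nu$ converges to $F$ in $C^1(I)$. Fix $\nu$ so large that all $\Psi_k>2$ and that $\{\tilde F\le0\}$ lies in the interior of $I$, has regular boundary and is homotopy equivalent to $\Delta$.

We now define the template. One block has points $0,\dots,H+1$, with gaps $D_k=y_k-y_{k-1}$, and we put $z_1=(y_{H+1}-y_0)/B$. For each $i\ge2$ there is a block of two points, whose difference is $Bz_i$. Then $z_1,\dots,z_d,D_1,\dots,D_H$ are coordinates on $Y$. Let $q$ be a large multiple of $\nu B$. The forms of the template are
\[
z_i\ \text{ with multiplicity }q^3,\qquad x_k=\ell_k(z)+\frac{D_k}{A_kq}\ \text{ with multiplicity }A_kq^2\quad(k\le H).
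\]
The integrality conditions hold, and the norms are $O(\nu^{-2})+O(1/q)$, so Definition~\ref{d:template} is satisfied for large $\nu$ and $q$.

Let $Z$ be the compact set where $z\in I$ and $D_1,\dots,D_{H+1}\ge0$. We have $D_k=A_kq(x_k-\ell_k(z))$ for $k\le H$. As $q\to\infty$, the contribution of the forms $z_i$ to any variance in \eqref{eq:template} is $O(1/q)$. Thus in $C^1(Z)$ the variances of the two-point blocks tend to zero, and
\[
V(y_j-y_i)\to\sum_{i<k\le j}V_k\quad(i<j\le H),\qquad V(y_{H+1}-y_i)\to\sum_{k\le i}V_k .
\]
On $Z$, the limit inequalities for adjacent points are $D_k\ge\Psi_k(z)$ for $1\le k\le H+1$. They imply all other limit inequalities strictly. For $j\le H$ this holds because $\psi(a)+\psi(b)<\psi(a+b)$ for $a,b\ge2$. For $j=H+1$ it holds because $\sum_{k\le i}V_k\le V_{H+1}$.

Since $\sum_{k=1}^{H+1} D_k=Bz_1$, the limit feasible set lies in the interior of $Z$ and projects onto $\{\tilde F\le0\}$. The fibres are simplices whose barycentres depend continuously on $z$, so this set is homotopy equivalent to $\Delta$. Any $H$ of the functions $D_k-\Psi_k$ have independent gradients in the $D$-directions. If all $H+1$ vanish, then $\tilde F=0$, and their gradients sum to $-\nu\nabla\tilde F\ne0$. So the active gradients are always independent.

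By stability, for large $q$ the set $S^0=S\cap Z$ is homotopy equivalent to $\Delta$ and lies in the interior of $Z$. It is compact and open in $S$, and Proposition~\ref{p:realize}(c) applies.
\end{proof}

\subsection{Projections of entire regions}

Theorem~\ref{t:homotopy} says nothing about the components in which the points of a block are ordered differently. To control the entire region we need constraints that hold for every ordering. They come from the pigeonhole principle.

\begin{lemma}\label{l:virtual}
Let $N>129$ be an integer, and let $D$ be a rational form of a template with $\|D\|\le1/N$. One can add a block of $N+1$ points and forms $w_1,\dots,w_N$ of a common multiplicity $n$ such that the following hold.
\begin{enumerate}
\item[(i)] If all $w_t=0$ and $2N^2V(D)\le\psi(D)$, then the inequalities of the new block hold.
\item[(ii)] If these inequalities hold with their right sides doubled, then
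\[
(1-129/N)\log V(D)\le|D|+\log(16nN^4).
\]
\end{enumerate}
For $n$ one can take a common denominator of the coefficients of $D$ at the points, times an integer that depends only on $N$.
\end{lemma}

\begin{proof}
Call the new points $0,\dots,N$, and define the $w_t$ by
\[
y_t-y_0=t\Big(D+N^{-2}\sum_sw_s\Big)+64\,w_t\qquad(1\le t\le N).
\]
The matrix of this system is invertible and depends only on $N$, which gives the claim about denominators. We also make $n\ge20000$. Taking norms gives $64\max\|w_t\|\le3+\max\|w_t\|$, so $\|w_t\|\le1/21$.

In $y_t-y_{t'}$ with $t\ne t'$, every $w_s$ has a coefficient of absolute value at least $N^{-2}$. The squares of these coefficients sum to at most $2\cdot65^2+1\le n/2$. If all $w_s=0$, the variance of $y_t-y_{t'}$ is thus at most $N^2V(D)+1/2\le\psi(D)$, which proves (i).

For (ii) put $X=\max|w_s|$ and $\kappa=129/N$. The $N+1$ numbers $y_t$ lie in an interval of length $N|D|+129X$. Two of them therefore have distance $g\le|D|+\kappa X$. Their inequality gives
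\[
V(D)+\frac{e^X}{4nN^4}\le2e^g .
\]
Hence $X\le g+\log(8nN^4)$, so $(1-\kappa)g\le|D|+\kappa\log(8nN^4)$. Now use $\log V(D)\le g+\log2$.
\end{proof}

We call a block \emph{$\gamma$-feasible} at $y$ if its inequalities hold with their right sides multiplied by $1+\gamma$. Distances in the next proposition are in the maximum norm.

\begin{prop}\label{p:cell}
Let $\Pi\subseteq[0,1]^d$ be a non-empty rational polytope and $\varepsilon>0$. There are $\gamma>0$ and a template, called a \emph{cell}, with linear functions $x_0,s_1,\dots,s_d$ on $Y$, such that the following hold with $s^*=\sgn(x_0)\,s$.
\begin{enumerate}
\item[(a)] Every point of $\Pi$ is the value of $s$ at a feasible point with $x_0>0$, and this point depends affinely on it.
\item[(b)] If all blocks are $\gamma$-feasible, then $x_0\ne0$ and $s^*$ is within $\varepsilon$ of $\Pi$.
\item[(c)] For two different coordinates $s_u,s_v$ of one cell, or of two copies of it, one can add two \emph{conflict blocks} of a fixed size. Their inequalities involve only forms of these cells and of the new blocks. If $\min(s_u,s_v)=0$, the points from (a) extend affinely to feasible points. If the cells and the conflict blocks are $\gamma$-feasible, then $\min(s_u^*,s_v^*)\le\varepsilon$.
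\end{enumerate}
\end{prop}

\begin{proof}
Let $\delta$ be the reciprocal of a large integer, and put $N=129/\delta$ and $B=6N$. Let $k$ be large compared with all of these.

We start with a block that sets a scale. It has points $0,\dots,k$ and forms $u_i=(y_i-y_0)/B$ of multiplicity $B$. Its inequalities are
\[
B\psi(u_i)\le\psi(Bu_i),\qquad B\psi(u_i)+B\psi(u_j)\le\psi(B(u_i-u_j))\quad(i\ne j).
\]
They hold for $u_i=2^i$. Let $T$ be the minimum of $\|u\|_\infty$ over all solutions, attained at $u^\circ$. In a solution the points are at distance at least $1$ from each other, so $2BT\ge k$. Thus $\log k=o(T)$ as $k\to\infty$. By compactness there is $\gamma\in(0,1]$ such that $\gamma$-feasibility implies $\|u\|_\infty\ge T-1$.

Next add forms $x_0,\dots,x_d$, each equal to $1/B$ times the difference in its own two-point block. The multiplicity of $x_0$ is the least multiple of $B$ above $e^{T/2}$, and that of the others is the least multiple of $B$ above $e^{(1+\delta)T}$. These exceed $B^2$, so the inequalities of the two-point blocks always hold. Put $s_v=2(x_v-x_0)/T$.

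Write $\Pi=\{s:\alpha_{j0}+\sum_v\alpha_{jv}s_v\ge0\text{ for all }j\}$ with rational coefficients, and put
\[
L_j=\alpha_{j0}x_0+2\sum_v\alpha_{jv}(x_v-x_0).
\]
Scale the inequalities, independently of $\delta$ and $k$, so that the absolute coefficients of $x_0,\dots,x_d$ in each $L_j$ sum to at most $1/12$. Complete the cell by applying Lemma~\ref{l:virtual} to each of the forms
\begin{equation}\label{eq:forms}
(1+\delta)x_0+\frac\delta{2k}\sum_iu_i,\qquad(\tfrac12+\delta)x_0,\qquad\tfrac12x_v\ \ (v\ge1),\qquad(\tfrac12+\delta)x_0+L_j .
\end{equation}
The conflict blocks arise in the same way from $x_u-x_v$ and $x_u+x_v$. All these forms have norm at most $6/B=1/N$.

Assign to $u_i$, $x_0$ and $x_v$ the \emph{costs} $|u_i|$, $|x_0|-T/2$ and $|x_v|-(1+\delta)T$. For each form $D$ above, let $\theta(D)$ be the largest cost of a form that occurs in it. Then $\log V(D)=\theta(D)+O(\log k)$ uniformly on $Y$, and the multiplicities $n$ in Lemma~\ref{l:virtual} are $O(k)$. So for large $k$, the block of $D$ is feasible if its forms $w_t$ vanish and
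\begin{equation}\label{eq:suff}
\theta(D)\le|D|-\delta T/4,
\end{equation}
while its $\gamma$-feasibility implies
\begin{equation}\label{eq:nec}
(1-\delta)\,\theta(D)\le|D|+\delta T .
\end{equation}

For $s\in\Pi$ take $u=u^\circ$, $x_0=T$, $x_v=(1+s_v/2)T$ and all $w_t=0$. The costs are at most $T$, equal to $T/2$, and equal to $(s_v/2-\delta)T$, respectively. The four kinds of forms in \eqref{eq:forms} are at least $(1+\delta/2)T$, $(\frac12+\delta)T$, $T/2$ and $(\frac12+\delta)T$. So \eqref{eq:suff} holds for each of them. If $\min(s_u,s_v)=0$, then $\theta(x_u\pm x_v)=|x_u-x_v|-\delta T$, and \eqref{eq:suff} holds for the conflict blocks as well. This proves (a) and the first half of (c).

Now let the cell be $\gamma$-feasible. By symmetry we may assume $x_0\ge0$. Apply \eqref{eq:nec} to the forms \eqref{eq:forms} in turn. Since $\|u\|_\infty\ge T-1$, the first gives $x_0\ge(1-O(\delta))T$. The second gives $x_0\le(1+O(\delta))T$, and the third gives $|x_v|\le3T$. Hence $|L_j|\le T/4$, and the fourth form is positive. It contains $x_0$, whose cost is $(\frac12+O(\delta))T$, so $L_j\ge-O(\delta)T$. Thus $s$ is bounded and satisfies the inequalities of $\Pi$ up to $O(\delta)$. For small $\delta$ this proves (b). It also shows that $|x_v|=(1+s_v^*/2+O(\delta))T$.

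Finally, one of $|x_u\pm x_v|$ equals $\max(|x_u|,|x_v|)-\min(|x_u|,|x_v|)$. For this form \eqref{eq:nec} gives $\min(|x_u|,|x_v|)\le(1+O(\delta))T$. Hence $\min(s_u^*,s_v^*)\le O(\delta)$.
\end{proof}

\begin{thm}\label{t:shadow}
Let $K\subseteq\RR^n$ be non-empty and compact, and let $K_\varepsilon$ be its $\varepsilon$-neighbourhood for some $\varepsilon>0$. There are a saturated design $\xi$ for a Bradley--Terry model with two attributes and a linear map $\rho$ to $\RR^n$ such that $R(\xi)$ is a disjoint union of closed sets $R^+$ and $-R^+$ with
\[
K\subseteq\rho(R^+)\subseteq K_\varepsilon .
\]
Moreover, $\rho$ has a continuous section $K\to R^+$.
\end{thm}

\begin{proof}
After enlarging $K$ slightly and decreasing $\varepsilon$, we may assume that $K$ is a polyhedron. Take the barycentric subdivision of a triangulation, with vertices $\kappa_1,\dots,\kappa_d$. A set of vertices spans a simplex exactly if any two of them span an edge. Let $\Pi$ be the standard simplex in $\RR^d$, and let $\Pi_0\subseteq\Pi$ be defined by $\min(s_u,s_v)=0$ for all non-edges $\{u,v\}$. Then $s\mapsto\sum_vs_v\kappa_v$ is a homeomorphism $\Pi_0\to K$.

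Take one cell for $\Pi$ with a small accuracy $\varepsilon'$, add conflict blocks for all non-edges, and apply Proposition~\ref{p:realize}. Let $R^+$ be the part of $R(\xi)$ where $x_0>0$, and put $\rho=\sum_vs_v\kappa_v$. On $R^+$ the vector $s$ satisfies the conditions defining $\Pi_0$ up to $\varepsilon'$. By compactness, $\rho(R^+)\subseteq K_\varepsilon$ for small $\varepsilon'$. Proposition~\ref{p:cell}(a),(c) and Proposition~\ref{p:realize}(b) give the section.
\end{proof}

\subsection{Deciding optimality}

We use the following form of the PCP theorem \cite[Section 2.1]{Fei98}. There is $\alpha>0$ such that, among $3$-CNF formulas with three different variables in each clause and five occurrences of each variable, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\alpha$ of the clauses.

\begin{thm}\label{t:hard}
There is a constant $c>0$ for which the following problem is NP-hard. The input consists of the levels of two attributes and a saturated design $\xi$, given by its list of comparisons. The task is to distinguish the two cases
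\begin{itemize}
\item $\xi$ is locally $D$-optimal for some $\beta$;
\item $\xi$ has efficiency at most $1-c$ for every $\beta$.
\end{itemize}
\end{thm}

\begin{proof}
Fix the cell for $\Pi=\{s\in[0,1]^3:s_1+s_2+s_3\ge1\}$ and $\varepsilon=1/10$, together with its $\gamma$. Given a formula as above with $N$ clauses, take one copy of the cell for each clause, with one coordinate for each of its literals. Add conflict blocks for all pairs of occurrences of complementary literals. The cell does not depend on the formula, so Proposition~\ref{p:realize} produces a design $\xi$ with $p=O(N)$ in polynomial time.

If the formula is satisfiable, the truth values of the literals give a feasible point of the template. Then $R(\xi)\ne\emptyset$ by Proposition~\ref{p:realize}(b).

Suppose instead that every assignment violates at least $\alpha N$ clauses, and fix any $\beta$. Call a clause \emph{good} if its cell and all conflict blocks attached to it are $\gamma$-feasible at $y(\beta)$. Each good clause has a literal with $s^*_u\ge1/3-\varepsilon>\varepsilon$. By Proposition~\ref{p:cell}(c), no two of these literals are complementary. So the good clauses can be satisfied simultaneously, and at least $\alpha N$ clauses are not good.

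By Proposition~\ref{p:realize}(a), each of these clauses yields a comparison $f$ with $\chi_f(\beta)>1+\gamma$. Its expansion in $\xi$ has bounded support, which meets the supports obtained from only boundedly many other clauses. We can therefore select $\Omega(N)$ such comparisons with pairwise disjoint supports.

For each selected $f$, with support of size $h$, multiply the weights on its support by $1-t$ and give $f$ the weight $th/p$. The result is a design whose information matrix is block diagonal in the basis $\xi$. By the rank one determinant formula, each selected $f$ multiplies the determinant by
\[
(1-t)^{h-1}\big(1-t+th\chi_f(\beta)\big)\ \ge\ 1+t\gamma-O(t^2).
\]
For a small constant $t>0$ this is at least $1+t\gamma/2$. The efficiency of $\xi$ at $\beta$ is thus at most $(1+t\gamma/2)^{-\Omega(N)/p}\le1-c$.
\end{proof}

\begin{cor}\label{c:cert}
Unless $\mathrm{NP}=\mathrm{coNP}$, there is no system of certificates of polynomial size, verifiable in polynomial time, for the emptiness of the regions of saturated two-attribute designs.
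\end{cor}

\begin{proof}
Emptiness is coNP-hard by Theorem~\ref{t:hard}, and such certificates would place it in NP.
\end{proof}

\section{Discussion}\label{s:discussion}

With one attribute, an experimenter who is handed a saturated design can read off from its graph whether it is ever optimal. If the ranking of the alternatives is known, it is then enough to check $m-2$ inequalities at the vertices of a polytope of plausible parameters to certify optimality on the whole polytope (Theorem~\ref{t:amoeba}). With two attributes, the first task is NP-hard, and the convexity behind the second is lost. Proposition~\ref{p:lattice} identifies a class of designs, the lattice bases, for which convexity survives with any number of attributes. The designs of Section~\ref{s:templates} leave this class by expressing a comparison through many others with small fractional coefficients.

These are worst case results. The constructions use very many levels, the constant $c$ in Theorem~\ref{t:hard} is tiny, and nothing is claimed about small or typical designs. Theorem~\ref{t:homotopy} prescribes the homotopy type of some components only. Theorem~\ref{t:shadow} controls the entire region, but only through a projection. Two questions remain open.

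\begin{prob}
Do Theorems~\ref{t:homotopy} and~\ref{t:hard} hold when the second attribute has a bounded number of levels?
\end{prob}

\begin{prob}
Is it complete for the existential theory of the reals to decide whether a saturated two-attribute design is optimal for some parameter?
\end{prob}

\end{document}
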